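# A Newton–Krylov algorithm for routing in data networks, with arithmetic exponent between 13/6 and 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of exact real operations needed to minimize the Kleinrock delay in a network with $n$ arcs, $K$ sources and any number of origin–destination pairs. A randomized decomposition algorithm reaches accuracy $\varepsilon$ in
$$n^{13/6+o(1)}\min\{K^{2/3},\ n^{1/4}+K^{1/3}\}$$
operations, times a polylogarithm of $1/\varepsilon$ and of a given bound on the data and the optimal delay. The exponent is below $2.37$ if $K\le n^{0.3}$, below $5/2$ if $K\le n^{1-\delta}$ with $\delta>0$ fixed, and equal to $5/2$ if $K$ is of order $n$. The same count holds for solving, within tolerance $\varepsilon$, a bounded linear program with $n$ constraints and $Kn\le n^2$ nonzeros. No bound on bit complexity is claimed.

**Keywords** Convex optimization · Multicommodity flows · Decomposition · Interior points · Block Krylov methods

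## 1 Introduction

### 1.1 The model

The minimum-delay routing problem is
$$\min\ f(y):=\sum_{j=1}^n\frac{y_j}{c_j-y_j}\quad\text{s.t.}\quad Ax^k=b^k,\ x^k\ge0\ \ (k=1,\dots,K),\quad \sum_{k=1}^Kx^k=y<c,\tag{1.1}$$
where

- $A$ is the incidence matrix of a connected directed graph with $m$ nodes and $n$ arcs,
- $c$ collects the capacities,
- commodity $k$ has one source and any number of sinks, described by $b^k$.

Demands with a common origin can be merged. We therefore assume $K\le m\le n+1$, however many origin–destination pairs there are.

We are given $\varepsilon\in\,]0,1[$ and a number $\Gamma\ge2$ such that all capacities lie in $[1/\Gamma,\Gamma]$ and the optimal value $\bar f$ is at most $\Gamma$. Set $L:=\log(n\Gamma/\varepsilon)$. The notation $O^*$ hides a factor $n^{o(1)}L^{O(1)}$.

Costs are counted in the *real-number model*. Arithmetic operations, comparisons, square roots, exponentials, logarithms, and uniform or Gaussian draws are exact and cost one unit each. We denote by $\omega<2.373$ the exponent of matrix multiplication [28].

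### 1.2 Solution methods: outline

Three families of methods are relevant.

(i) First-order methods go from flow deviation [12] to the accelerated schemes for linear multicommodity flows in [7]. Their general bounds grow as a power of $1/\varepsilon$.

(ii) Dual methods relax the $n$ coupling constraints. Lemaréchal, Ouorou and Petrou [23] combine a second-order model of the delay term with one cutting-plane model per commodity; see [1] for a related method. They prove convergence and observe that very few master problems are needed, but they give no complexity bound. Polynomial cutting-plane methods [16] solve the dual in $O^*(n^3)$ operations.

(iii) Interior-point methods work on the arc formulation. For linear costs, the known bounds are $O^*((Kn)^\omega)$ [8, 29], $O^*((Km+n)^{5/2})$ [21] and $O^*(K^{5/2}n^{1/2}m^{\omega-1/2})$ [5]. Two commodities are already as hard as general sparse linear programming [10].

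On sparse graphs these results give $O^*(\min\{(Kn)^\omega,n^3\})$.

Two costs stand in the way of a much better dual method. Inverting one dense dual Hessian takes $n^\omega$ operations. And even if $\sqrt n$ dual iterations suffice, multiplying one vector by a dense inverse at each of them takes $n^{5/2}$ operations in total.

### 1.3 The proposed algorithm

We avoid the first cost when $K\le n^{0.3}$, and the second whenever $K$ is polynomially smaller than $n$. Define
$$T(K,n):=n^{13/6}\min\{K^{2/3},\ n^{1/4}+K^{1/3}\}.$$

**Theorem 1.1** *Under the assumptions of Sect. 1.1, a randomized algorithm uses $O^*(T(K,n))$ exact real operations and returns, with probability at least $1-1/n$, a feasible point of (1.1) with $f(y)\le\bar f+\varepsilon$.*

As in [23], each commodity has its own model, and coordination takes place in $\mathbb R^n$ with second-order information. Here the models are quadratic. The method rests on three facts.

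- With suitable barrier weights, $O^*(\sqrt n)$ coordination steps suffice, whatever $K$ is.
- The dual Hessian is dense, but a product with it costs only one sweep over the commodities. Its inverse therefore has a representation that is smaller, and faster to apply, than a dense matrix.
- During $p$ coordination steps, the Hessian changes appreciably in only $O^*(p^2)$ directions. These can be found from products alone.

Several ingredients are borrowed. Leverage-score weights come from [22], and their use with a slightly modified exponent from [4]. The hyperbolic-cosine potential is used in [8], and delayed updates of an inverse in [8, 16, 21]. Reduction to the Schur complement of the coupling constraints is classical [6]. The compressed inverse is that of Eberly et al. [11]. The closest use of such inverses that we know is [13], where they are combined with low-rank updates for $\ell_p$ regression.

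Section 2 sets up a block-angular linear program, and Sect. 3 studies the model of its dual function. Sections 4 and 5 show how to invert the Hessian and how to keep the inverse current. The algorithm is stated in Sect. 6 and analyzed in Sect. 7. Section 8 returns to (1.1), and Sect. 9 discusses the scope of the result.

## 2 The block-angular problem

We call a positive number *moderate* if its logarithm is $O(L)$ in absolute value. An error or a failure probability is *negligible* if it can be made smaller than $e^{-aL}$, for any constant $a$, at the price of a constant factor in cost. Decreasing $\varepsilon$ if needed, we assume that $L$ is large.

Consider
$$\min\ g^\top x\quad\text{s.t.}\quad A_kx^k=b^k\ \ (k=1,\dots,K),\quad\sum_kC_kx^k\le c\in\mathbb R^n,\quad x\ge0,\tag{2.1}$$
under the following assumptions.

- **(H1)** $K=O(n)$. Each $A_k$ and $C_k$ has at most $nL^{O(1)}$ rows, columns and nonzeros.
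- **(H2)** For each diagonal $D$ with moderate entries, the orthogonal projector onto $\ker(A_kD^{1/2})$ can be approximated by a symmetric linear operator, with negligible error and failure probability. Building and applying this operator cost $nL^{O(1)}$.
- **(H3)** $g\ge0$, and a solution of the block equations is known, possibly with negative entries. The entries of this solution, of the data, and of some optimal solution are at most $\Gamma$ in absolute value.

**Theorem 2.1** *Under (H1)–(H3), $O^*(T(K,n))$ exact real operations suffice to find, with probability at least $1-1/n$, a point $x\ge0$ that violates each constraint of (2.1) by at most $\varepsilon$ and whose cost exceeds the optimal value by at most $\varepsilon$.*

To obtain a starting point, we enlarge the problem. First add the $n$ slack variables as one more block, without equations. Then replace each variable $x_i$ by $x_i^+-x_i^-$, at cost $g_ix_i^++\Omega x_i^-$, and add to its block the constraints
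$$x_i^\pm+\check x_i^\pm=2\chi_i,\qquad x_i^\pm,\ \check x_i^\pm\ge0.\tag{2.2}$$
The moderate numbers $\Omega$ and $\chi_i$ will be chosen later. From now on the enlarged problem is written
$$\min\{g^\top x:\ Ax=b,\ Cx=c,\ x\ge0\},\qquad x\in\mathbb R^N,\tag{2.3}$$
where $A$ is block diagonal and $N=O^*(Kn)$. The vector $\chi\in\mathbb R^N$ has the value $\chi_i$ on the four variables coming from $x_i$.

**Proposition 2.2** *Problem (2.3) satisfies (H1) and (H2). One knows a solution $x^\natural$ of its equations and a vector $s^\natural\in g+\operatorname{range}A^\top$, both within distance $e^{O(L)}$ of $\chi$. This bound does not depend on $\chi$.*

*Proof* Consider the directions of four related variables that preserve (2.2), with the norm defined by $D^{-1}$. They form a plane. The least squared norm that changes $x_i^+-x_i^-$ by $\xi$ is $\xi^2/D_i'$, where
$$D_i'=\sum_\pm\,(1/D_i^\pm+1/\check D_i^\pm)^{-1}.$$
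The new projector is thus the sum of an explicit projector, acting on each group of four, and an isometric copy of the old projector for $D'$. This gives (H2), and (H1) is clear.

Extend the solution in (H3) by its slacks, and call the result $\xi$. For $x^\natural$, take $x_i^+=\chi_i+\xi_i$, $\check x_i^+=\chi_i-\xi_i$ and $x_i^-=\check x_i^-=\chi_i$. The rows (2.2) show that $\chi\in\operatorname{range}A^\top$, so we can take $s^\natural=g+\chi$. □

## 3 Model of the dual function

Products and quotients of vectors are componentwise, and a diagonal matrix is identified with its diagonal. For $w\ge0$ we write $\langle a,a'\rangle_w:=\sum_iw_ia_ia'_i$, with seminorm $|\cdot|_w$. A superscript $k$ denotes restriction to block $k$.

The state of the algorithm is a *center* $(\bar x,\bar s)>0$ and a parameter $\mu>0$. Given a small $\gamma>0$, set
$$D:=(\bar x/\bar s)^{1-\gamma},\qquad\kappa:=D\bar s/\bar x=(\bar s/\bar x)^\gamma,\qquad w:=\bar x\bar s/\mu,\qquad\eta:=n/N.$$
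We minimize $(g-\bar s)^\top x+\frac12|x-\bar x|^2_{1/D}$ subject to the equations of (2.3), and relax $Cx=c$ with a multiplier $u$. Let $P$ be the block diagonal projector onto $\ker(AD^{1/2})$. The Lagrangian is minimized, block by block, at
$$x(u)=x^\natural+D^{1/2}PD^{-1/2}\big(\bar x-x^\natural-D(g-\bar s+C^\top u)\big).\tag{3.1}$$
With $B:=PD^{1/2}C^\top$ we have $x(u)=x(0)-D^{1/2}Bu$. The dual function is quadratic, and its maximizer solves
$$Hu=Cx(0)-c,\qquad H:=B^\top B.\tag{3.2}$$

For this $u$, the *Newton pair* is $x:=x(u)$, $s:=\bar s-(x-\bar x)/D$. It satisfies the primal and dual equations of (2.3):
$$Ax=b,\qquad Cx=c,\qquad s\in g+C^\top u+\operatorname{range}A^\top.$$
The *scores* $\tau_i$ are the diagonal entries of the projector $Q:=BH^{-1}B^\top$. They sum to $n$.

Note that $u^\top Hu=\min_\pi\|D^{1/2}(C^\top u-A^\top\pi)\|^2$. For $D=I$, minimizing over the multipliers of (2.2) shows that four related rows of $B$ agree up to sign, and that the slack block alone contributes $\|u\|^2$. Hence related variables have equal scores when $D=I$. Also, $H$ has a moderate spectrum whenever $D$ is moderate.

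**Lemma 3.1** *Let $D$ vary with time, and set $d:=\dot D/D$. Then*

(a) *$|\dot\tau_i|\le\sqrt{\tau_i}\,r_i$ for some vector $r$ with $\|r\|\le|d|_\tau$;*

(b) *$|\dot\tau_i|\le\sqrt{\tau_i}\,|d^k|_\tau+\tau_i|d|_\tau$ if $i$ is in block $k$;*

(c) *$\|H^{-1/2}\dot HH^{-1/2}\|_F\le|d|_\tau$.*

*Proof* Put $\Delta:=\operatorname{Diag}(d)$, so that $\|\Delta Q\|_F=|d|_\tau$. If $E$ projects onto the image under $D^{1/2}$ of a fixed subspace, then
$$2\dot E=(I-E)\Delta E+E\Delta(I-E).$$
Apply this to $I-P$ and $I-P+Q$, which project onto the ranges of $D^{1/2}A^\top$ and $D^{1/2}[A^\top\ C^\top]$. Subtracting gives
$$\dot\tau_i=[(2P-I-Q)\Delta Q]_{ii}.$$
The matrix $2P-I-Q$ has norm at most $1$. Moreover $Q=Q^2$, and the $i$th column of $Q$ has norm $\sqrt{\tau_i}$. So (a) holds with $r_i$ the norm of row $i$ of $(2P-I-Q)\Delta Q$.

Row $i$ of $2P-I$ is a unit vector supported in block $k$, so $|[(2P-I)\Delta Q]_{ii}|\le\sqrt{\tau_i}\,|d^k|_\tau$. Also $|[Q\Delta Q]_{ii}|\le\tau_i\|Q\Delta Q\|$. This proves (b).

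Finally, differentiating $H=CD^{1/2}PD^{1/2}C^\top$ gives $\dot H=B^\top\Delta B$. The left side of (c) is therefore $\|Q\Delta Q\|_F$. □

The algorithm keeps two errors small:
$$e:=x/\bar x-1,\qquad q:=(\tau+\eta)/w-1.$$
For a tolerance $\theta\le1/10$, we call the state *central* if
$$|e_i|\le\theta,\qquad|q_i|\le\theta,\qquad1/2\le\kappa_i\le2\qquad\text{for all }i.\tag{3.3}$$
Since $s/\bar s=1-e/\kappa$, the Newton pair is then positive. Both $w_i$ and $x_is_i/\mu$ are within a factor $2$ of $\tau_i+\eta$, and so $x^\top s\le4n\mu$.

Now let $\dot\mu=-\mu$, and move the center with velocities $\alpha:=\dot{\bar x}/\bar x$ and $\beta:=\dot{\bar s}/\bar s$. Put
$$\sigma:=\alpha+\beta,\qquad\psi:=\alpha/\kappa-\beta,\qquad v^2:=|\alpha|_w^2+|\beta|_w^2,$$
and define $v_k$ like $v$, on block $k$ only. Part (ii) of the next result is the reason for the exponent $1-\gamma$.

**Proposition 3.2** *At a central state, with absolute constants,*

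(i) *$|\dot e|_w+|\dot q|_w=O(v+\sqrt n)$;*

(ii) *$2\langle\dot e,\psi\rangle_w+\langle\dot q,\sigma\rangle_w\le-\gamma v^2+O(\theta v^2+\sqrt n\,v)$;*

(iii) *$|\dot e_i|+|\dot q_i|=O(v_k/\sqrt\eta+v+1)$ if $i$ is in block $k$;*

(iv) *$\|H^{1/2}\dot u\|=O(\sqrt\mu\,v)$.*

*Proof* Set $\delta:=\alpha-\beta$ and $\xi:=\dot x/\bar x$. Then $d=(1-\gamma)\delta$ and
$$\dot e=\xi-(1+e)\alpha,\qquad\dot q=\dot\tau/w-(1+q)(\sigma+1).\tag{3.4}$$
Differentiating $x-\bar x+D(s-\bar s)=0$ gives
$$D^{-1/2}\dot x+D^{1/2}\dot s=z,\qquad z:=\sqrt{\mu w/\kappa}\;(\alpha+\kappa\beta+de).\tag{3.5}$$
The first term on the left lies in the range of $P-Q$, and the second is orthogonal to that range. Hence
$$\sqrt{\mu w/\kappa}\;\xi=(P-Q)z,\qquad B\dot u=PD^{1/2}\dot s=Qz.$$
This gives $|\xi|_w=O(v)$ and (iv). Since $|(Pz)_i|\le\|z^k\|$ and $|(Qz)_i|\le\sqrt{\tau_i}\,\|z\|$, it also gives $|\xi_i|=O(v_k/\sqrt\eta+v)$. Statements (i) and (iii) now follow from (3.4) and Lemma 3.1.

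To prove (ii), put $r:=\xi-\alpha$. From (3.5), $\dot s/\bar s=\beta+(de-r)/\kappa$. The relation $\dot x^\top\dot s=0$ becomes
$$0=\langle\alpha,\beta\rangle_w-\langle r,\psi\rangle_w-\langle r,r/\kappa\rangle_w+\langle\xi,de/\kappa\rangle_w.$$
As $\dot e=r-e\alpha$, we obtain
$$2\langle\dot e,\psi\rangle_w\le\tfrac12\big(|\sigma|_w^2-|\delta|_w^2\big)+O(\theta v^2).$$
On the other hand, (3.4), Lemma 3.1(a) and $\tau\le(1+\theta)w$ give
$$\langle\dot q,\sigma\rangle_w\le\tfrac{1-\gamma}2\big(|\delta|_w^2+|\sigma|_w^2\big)-|\sigma|_w^2+O(\theta v^2+\sqrt n\,v).$$
Add the two inequalities and use $|\sigma|_w^2+|\delta|_w^2=2v^2$. □

## 4 A compressed inverse

We need three known facts from fast linear algebra.

- **(F1)** A matrix product with dimensions $r,r',r''$, of which $r$ is the smallest, costs $O(r'r''\sqrt r)$, because $\omega<5/2$. Gaussian elimination and Cholesky factorization reduce to matrix products.
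- **(F2)** For $p^2\le n$, multiplying an $n\times n$ matrix by an $n\times p^2$ matrix costs $O^*(n^2+pn^{23/12})$. Indeed, the exponent is $2$ for $p^2\le n^{1/6}$ [9], is below $19/8$ for $p^2=n$, and is convex in between [24].
- **(F3)** Consider a nonsingular block Hankel matrix with $h\times h$ blocks of order $\rho$. In $O^*(h\rho^\omega)$ operations, its inverse can be written as a difference of two products of two block Toeplitz or Hankel matrices [11, 14, 20].

The next lemma is essentially the construction of [11]. We prove it in the form that we need.

**Lemma 4.1** *Let $G$ be symmetric positive definite of order $n$, let a product of $G$ with a vector cost $M\ge n$, and let $1\le\rho\le n$. After a preprocessing of cost $O^*(nM+n\rho^{3/2})$, which succeeds with probability one, $G^{-1}$ can be applied to any $r\le\rho$ vectors at cost*
$$O^*(rnM/\rho+n\rho\sqrt r).$$
*If the entries of $G$ are also known, the preprocessing can instead be done at cost $O^*(n^\omega)$.*

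*Proof* Bordering $G$ with an identity, assume $n=h\rho$. Let $U$ be the $n\times\rho$ matrix made of $h$ stacked identities. Draw $\lambda_1,\dots,\lambda_h$ uniformly in $[1,2]$, and set
$$\Lambda:=\operatorname{Diag}(\lambda_1I_\rho,\dots,\lambda_hI_\rho),\qquad G':=\Lambda G\Lambda,\qquad\mathcal K:=[U,\ G'U,\ \dots,\ G'^{\,h-1}U].$$

We first show that the polynomial $\det\mathcal K$ is not identically zero. Take $\lambda_j=t^{-j}$ with $t\to\infty$. Let $E_j$ be spanned by the first $j\rho$ coordinate vectors, and $\mathcal V_j$ by the first $j$ block columns of $\mathcal K$. We claim that $\mathcal V_j\to E_{j-1}+\operatorname{range}U$. This is clear for $j=1$.

Suppose the claim holds for some $j<h$. The limit is the graph of a linear map defined on $E_j$, so $\Lambda\mathcal V_j\to E_j$. The subspace $GE_j$ is also such a graph, since the leading minors of $G$ are nonzero. Hence $G'\mathcal V_j\to E_j$. Now $\mathcal V_{j+1}=G'\mathcal V_j+\operatorname{range}U$ and $E_j\cap\operatorname{range}U=\{0\}$, so the claim holds for $j+1$. For $j=h$ the limit is $\mathbb R^n$.

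Thus $\mathcal K$ is almost surely invertible, and
$$G^{-1}=\Lambda\mathcal K\,\mathcal H^{-1}\mathcal K^\top\Lambda,\qquad\mathcal H:=\mathcal K^\top G'\mathcal K.$$
The matrix $\mathcal H$ is block Hankel, with blocks $U^\top G'^{\,j}U$ for $j<2h$. These blocks are obtained from $2n$ products of $G$ with a vector. If $G$ is explicit, $\mathcal K$ and $\mathcal H$ can instead be formed with $O(\log n)$ matrix products, by repeated squaring. Then apply (F3).

Applying $\mathcal K^\top$ or $\mathcal K$ to a vector costs $O(hM)$, by successive powers or by Horner's rule. Applying $\mathcal H^{-1}$ to $r$ vectors costs $O^*(h\rho^2\sqrt r)$, by the fast Fourier transform and (F1). □

## 5 Keeping the inverse current

Write $X\approx_\vartheta Y$ if $e^{-\vartheta}Y\preceq X\preceq e^\vartheta Y$. We repair an outdated inverse by randomized subspace iteration [15].

**Lemma 5.1** *Let $W$ and $G$ be symmetric positive definite with moderate spectra, and let $\vartheta\le1/100$ be moderate. Suppose that at most $r\le n$ eigenvalues of $WG$ lie outside $[1-\vartheta,1+\vartheta]$. With negligible failure probability, one can find a matrix $\Phi$ such that $\Phi-I$ has rank at most $r$, is given in factored form, and*
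$$\Phi W\Phi^\top\approx_{6\vartheta}G^{-1}.$$
*This takes $O(L)$ products of $W$ and $G$ with $n\times r$ matrices, and $O^*(nr^{3/2})$ other operations.*

*Proof* Draw a Gaussian $n\times r$ matrix $X_0$, and take $\ell=O(L)$. Let the columns of $X$ be a basis of the range of $(GW-I)^\ell X_0$, normalized so that $X^\top WX=I$. Factor $X^\top WGWX=JJ^\top$, and set
$$\Phi:=I+WX(J^{-\top}-I)X^\top.$$
The cost follows from (F1).

Let $S:=W^{1/2}GW^{1/2}$, and let $\Pi$ project onto the range of $W^{1/2}X$. A direct computation gives
$$\Phi W\Phi^\top=W^{1/2}\hat S^{-1}W^{1/2},\qquad\hat S:=I+\Pi(S-I)\Pi.$$
It suffices to show that $\hat S\approx_{6\vartheta}S$.

Let $\mathcal U$ be spanned by $r$ eigenvectors of $S$ whose eigenvalues are farthest from $1$. Except with negligible probability, the projection of $W^{1/2}X_0$ on $\mathcal U$ has least singular value at least $e^{-O(L)}$, and $\|X_0\|\le e^{O(L)}$. For each unit eigenvector $z\in\mathcal U$, the range of $W^{1/2}X_0$ then contains some $z+z'$ with $z'\perp\mathcal U$ and $\|z'\|\le e^{O(L)}$.

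Suppose the eigenvalue of $z$ differs from $1$ by more than $2\vartheta$. Applying $(S-I)^\ell$ shows that $z$ is within $2^{-\ell}\|z'\|$ of the range of $\Pi$. Thus $\|(I-\Pi)\Pi_1\|$ is negligible, where $\Pi_1$ projects onto the span of all such eigenvectors.

Split $S-I=S_1+S_2$ with $S_1:=(S-I)\Pi_1$, so that $\|S_2\|\le2\vartheta$. Then $S_1-\Pi S_1\Pi$ is negligible. For any unit vector $z$, put $z_\perp:=(I-\Pi_1)z$. Up to negligible terms we have $\|(I-\Pi_1)\Pi z\|\le\|z_\perp\|$, and therefore
$$|z^\top(S-\hat S)z|\le4\vartheta\|z_\perp\|^2.$$
Now $z^\top Sz$ is moderate and at least $(1-2\vartheta)\|z_\perp\|^2$. With the negligible terms included, we get $|z^\top(S-\hat S)z|\le5\vartheta\,z^\top Sz$. □

Each repair loses a constant factor in accuracy, so we arrange the repairs in a shallow tree. Let $\zeta\le1/400$ be a tolerance with $1/\zeta=L^{O(1)}$, and set
$$h_0:=\lceil\sqrt{\log_2n}\,\rceil,\qquad a:=2^{h_0},\qquad\vartheta_0:=25^{-h_0}\zeta.$$
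Both $a$ and $1/\vartheta_0$ are $O^*(1)$. The *span* of an integer $j\ge1$ is the largest power of $a$ dividing it.

We use the distance $\operatorname{dist}(H,H'):=\|\log(H^{-1/2}H'H^{-1/2})\|_F$. It is at most $\int\|H^{-1/2}\dot HH^{-1/2}\|_F\,dt$ along any path from $H$ to $H'$ [3, Chap. 6].

**Proposition 5.2** *Let $R^2\le n$. Let $H_0,\dots,H_{R-1}$ be positive definite matrices with moderate spectra, revealed one at a time, with $\operatorname{dist}(H_j,H_{j+1})\le1$. Suppose we have operators $W_0\approx_{\vartheta_0}H_0^{-1}$ and $G_j\approx_{\vartheta_0}H_j$. For $j$ of span $p$, let $M(p)$ bound the cost of building $G_j$ and of applying $G_j$ and $W_0$ to $p^2$ vectors. Let $Y$ have $n$ rows and $O^*(R^2)$ columns.*

*With negligible failure probability, one can produce at each index $j$ an operator*
$$W_j=\Phi_jW_0\Phi_j^\top\approx_\zeta H_j^{-1}$$
*and the matrix $\Phi_jY$. The average cost per index is*
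$$O^*\Big(nR^2+\max_{p<R}M(p)/p\Big).$$
*Applying $W_j$ to a vector takes one product with $W_0$ and $O^*(nR^2)$ other operations.*

*Proof* The *parent* $j'$ of $j$ is obtained by setting its last nonzero digit in base $a$ to zero. The resulting tree has depth at most $h_0$. We obtain $W_j$ by applying Lemma 5.1 to $W_{j'}$ and $G_j$, and we show by induction that the accuracy at depth $l$ is $\vartheta_l:=25^l\vartheta_0$.

Let $j$ have span $p$, and let $j'$ have depth $l$. Since $j-j'<ap$, at most $r:=\min\{n,\lceil(ap/\vartheta_0)^2\rceil\}$ eigenvalues of $H_{j'}^{-1}H_j$ have a logarithm larger than $\vartheta_0$ in absolute value. By the Courant–Fischer theorem, passing to $W_{j'}G_j$ moves each logarithm by at most $\vartheta_l+\vartheta_0$. So Lemma 5.1 applies with $\vartheta=4\vartheta_l$. It gives the accuracy $24\vartheta_l+\vartheta_0\le\vartheta_{l+1}$.

Each $\Phi_j$ is a product of at most $h_0$ factors, which differ from $I$ by rank $O^*(R^2)$. Since $r=O^*(p^2)$, (F1) bounds the work at index $j$ by $O^*(M(p)+nR^2p)$. This includes applying the new factor to $\Phi_{j'}Y$. There are at most $h_0$ different spans, and at most $R/p$ indices of span $p$. □

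## 6 The algorithm

The parameter $\mu=\mu_0e^{-t}$ decreases from a moderate value $\mu_0$ to $\mu_1:=\varepsilon/(8n)$, which it reaches at a time $t_1=O(L)$. Set
$$\gamma:=\frac1{2\log(10^3N^2\mu_0/\mu_1)}.$$
Choose $\theta$, $\lambda$ and $\zeta$, in this order, so that $\theta/\gamma$, $L/(\lambda\theta)$ and $\lambda\zeta/\gamma$ are sufficiently small constants. Then $1/\gamma=O(L)$ and $1/\zeta=O(L^3)$.

Time is divided into *ticks*. An *epoch* consists of $\lceil\eta^{-1/2}\rceil$ ticks, and a *window* consists of $R$ epochs, where $K=O(R^2)$ and $R^2\le n$. In each window we apply Proposition 5.2 to the Hessians at the starts of the epochs. Its inputs are as follows.

Let $\hat B$ be $B$ with $P$ replaced by the operators of (H2). We take $G_j=\hat B^\top\Xi^2\hat B$ with a diagonal matrix $\Xi$, so that a product with $G_j$ costs $O^*(Kn)$. There are two options.

- *Full*: $\Xi=I$.
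- *Sampled*: keep row $i$ with probability $\min\{1,O(L\vartheta_0^{-2})w_i\}$, and divide it by the square root of this probability.

At a central state, $\tau\le2w$ and $\sum_iw_i=O(n)$. Sampling then keeps $O^*(n)$ rows and gives $G_j\approx_{\vartheta_0}H_j$, with negligible failure probability, by the matrix Chernoff bound [26, 27]. One row of $\hat B$ costs one block projection, so all sampled rows can be written down at cost $O^*(n^2)$.

We set $W_0:=G_0^{-1}$, represented by Lemma 4.1 with $\rho=R^2$. We also set $Y:=W_0\hat B^\top\Xi Z$, where $\hat B$ and $\Xi$ are those of $G_0$ and $Z$ is Gaussian. The columns of $\Phi_jY$ are called *probes*, and each column index is used only once. An unused column has influenced no decision. Conditionally on the past, unused probes are therefore independent centered Gaussian vectors with covariance $W_j$.

**Algorithm 6.1** (Newton–Krylov decomposition) Set $t=0$ and $D=I$, and set up the first window. Estimate the scores by $\tilde\tau$ as in Step 2, using one value for four related variables. Set $\bar x=\bar s=\chi:=\sqrt{\mu_0(\tilde\tau+\eta)}$.

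STEP 1 (*Coordination*). Start an epoch and obtain $W\approx_\zeta H^{-1}$. Solve (3.2) to negligible error by $O(L)$ Richardson iterations preconditioned by $W$, and call the result $\tilde u$. If $t=t_1$, return $x(\tilde u)$. Otherwise mark all blocks.

STEP 2 (*Refresh*). Take $O(L/\zeta^2)$ unused probes $y$. For each marked block $k$:

- Let $\tilde\tau_i$ be the average of $(\hat By)_i^2$ over these probes.
- Set $\tilde e:=x(\tilde u)/\bar x-1$ and $\tilde q:=(\tilde\tau+\eta)/w-1$ on the block.
- Define the velocities of the block by
$$\alpha/\kappa-\beta=(\eta/w)\sinh\lambda\tilde e,\qquad\alpha+\beta=(\eta/w)\sinh\lambda\tilde q.\tag{6.1}$$
- Record $\nu_k:=v_k$, reset the counter of the block to zero, and unmark the block.

STEP 3 (*Tick*). Put $V:=1+(\sum_k\nu_k^2)^{1/2}$. Advance $t$ by $\min\{\zeta\sqrt\eta/V,\ t_1-t\}$, keeping all velocities constant. Add to counter $k$ the elapsed time multiplied by $\nu_k$.

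STEP 4 (*Loop*). If the epoch is complete or $t=t_1$, go to Step 1. Otherwise mark the blocks whose counter is at least $\zeta\sqrt\eta$, and go to Step 2.

**Remark 6.2** The coordinates of a block are brought up to date only when they are needed, so Step 3 costs $O(K)$. All blocks refreshed in the same tick share their probes. A window thus consumes $O^*(R/\sqrt\eta)=O^*(R\sqrt K)=O^*(R^2)$ probes, as Proposition 5.2 requires.

## 7 Convergence and cost

**Lemma 7.1** *For a large enough moderate $\mu_0$, the initial errors $e_i$ and $q_i$ are $O(\zeta)$. At any central state with $t\le t_1$, the entries of $\bar x$, $\bar s$ and $D$ are moderate, and $|\log\kappa_i|\le1/2$.*

*Proof* The estimates $\tilde\tau_i$ are averages of squared Gaussian variables, which gives $q_i=O(\zeta)$ at the start. For $D=I$, orthogonality of the primal and dual directions gives
$$\|x-\chi\|\le\|x^\natural-\chi\|+\|s^\natural-\chi\|.$$
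By Proposition 2.2, the right side is $e^{O(L)}$ independently of $\mu_0$. Since $\chi_i\ge\sqrt{\mu_0\eta}$, a large $\mu_0$ gives $|e_i|\le e^{-L}\le\zeta$.

Let $(x^0,s^0)$ be the initial Newton pair. From $(x-x^0)^\top(s-s^0)=0$ we get $x^\top s^0+s^\top x^0\le8n\mu_0$. Hence $x_i,s_i\le16n\sqrt{\mu_0/\eta}$, while $x_is_i\ge\mu_1\eta/2$. So all these numbers are moderate, and both $\bar x_i/\bar s_i$ and its inverse are at most $10^3N^2\mu_0/\mu_1$. The choice of $\gamma$ gives the bound on $\kappa_i$. □

**Lemma 7.2** *Suppose that the state has been central so far and that no random construction has failed. Then $v+1$ and $V$ agree up to a constant factor. The Hessians at the starts of consecutive epochs are at distance $O(\zeta)$. The last estimates $\tilde e_i,\tilde q_i$ differ from the current $e_i,q_i$ by $O(\zeta)$.*

*Proof* Since the last refresh of block $k$, we have $\int\nu_k\,dt\le2\zeta\sqrt\eta$. Since the start of the epoch, $\int V\,dt\le2\zeta$. In block $k$, $|\alpha_i|+|\beta_i|=O(\nu_k/\sqrt\eta)$. So $w_i$ and $\kappa_i$ have changed by a factor $1+O(\zeta)$ since the refresh, and $v_k=(1+O(\zeta))\nu_k$. This proves the first claim.

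By Lemma 3.1(c), $H$ travels a distance $O(\zeta)$ during an epoch. Hence $W\approx_{O(\zeta)}H^{-1}$ throughout the epoch, and $\tilde q_i$ has error $O(\zeta)$ when it is computed.

By Proposition 3.2(iv), $\|H^{1/2}(\tilde u-u)\|=O(\zeta\sqrt\mu)$. When $\tilde e_i$ is computed, its error is therefore, up to a negligible term,
$$\frac{\sqrt{D_i}}{\bar x_i}\,|(B(\tilde u-u))_i|\le\sqrt{\frac{\kappa_i\tau_i}{\mu w_i}}\;\|H^{1/2}(\tilde u-u)\|=O(\zeta).$$
Finally, Proposition 3.2(iii) shows that $e_i$ and $q_i$ change by $O(\zeta)$ between two refreshes. □

**Theorem 7.3** *Except with negligible probability, the state stays central on $[0,t_1]$. There are $O^*(\sqrt n)$ epochs, and Steps 2–4 cost $O^*(Kn^{3/2})$ in total.*

*Proof* We argue up to the first loss of centrality or the first failure of a random construction. Define
$$\Psi:=\frac\eta\lambda\sum_i\,(2\cosh\lambda e_i+\cosh\lambda q_i).$$
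Then $\dot\Psi=2\langle\dot e,\psi^*\rangle_w+\langle\dot q,\sigma^*\rangle_w$, where $\psi^*:=(\eta/w)\sinh\lambda e$ and $\sigma^*:=(\eta/w)\sinh\lambda q$.

Compare these vectors with (6.1). Lemma 7.2, the slow change of $w$ and $\kappa$, and the inequality $\cosh\le1+|\sinh|$ give
$$|\psi_i-\psi_i^*|+|\sigma_i-\sigma_i^*|=O(\lambda\zeta)\,(|\alpha_i|+|\beta_i|+\eta/w_i).$$
We have $|\eta/w|_w^2\le2\eta N=2n$. Proposition 3.2(i) and (ii), with our choice of parameters, now yield
$$\dot\Psi\le-\gamma v^2+O(\theta v^2+\sqrt n\,v)+O(\lambda\zeta)(v+\sqrt n)^2\le-\frac\gamma2v^2+O(n/\gamma).$$
Since $\Psi(0)=O(n)$, integration gives
$$\Psi(t)+\frac\gamma2\int_0^tv^2\,dt=O(nL^2).\tag{7.1}$$
Thus $\cosh\lambda e_i$ and $\cosh\lambda q_i$ are $O(\lambda NL^2)$. By the choice of $\lambda$, this implies $|e_i|,|q_i|\le\theta/2$. Together with Lemma 7.1, all inequalities in (3.3) are strict, so centrality cannot be lost.

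From (7.1) and the Cauchy–Schwarz inequality, $\int V\,dt=O(\sqrt n\,L^2)$. A complete epoch contributes at least $\zeta$ to this integral, and a complete tick contributes $\zeta\sqrt\eta$. So there are $O^*(\sqrt n)$ epochs and $O^*(\sqrt{Kn})$ ticks. The number of refreshes caused by counters is at most
$$\sum_k\frac{\int\nu_k\,dt}{\zeta\sqrt\eta}=O\Big(\frac{\sqrt K\int V\,dt}{\zeta\sqrt\eta}\Big)=O^*(K\sqrt n).$$
The same bound holds for the refreshes at the starts of epochs, and each refresh costs $O^*(n)$. Only $e^{O(L)}$ random events are involved, so a union bound completes the proof. □

It remains to count Step 1. Let $S_0$ be the cost of setting up a window, that is, of preparing $W_0$ and $Y$. Proposition 5.2 and Theorem 7.3 bound the total cost by
$$O^*\Big(\sqrt n\,\Big[Kn+\frac{S_0}R+nR^2+\max_{1\le p\le R}\frac{M(p)}p\Big]\Big).\tag{7.2}$$
If $G_j$ is full and $W_0$ is applied by Lemma 4.1, then
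$$M(p)=O^*(Kn^2p^2/R^2+nR^2p).\tag{7.3}$$

### 7.1 Case of few commodities

Suppose $K\le n^{3/8}$. Take all $G_j$ full and $R:=\lfloor(Kn)^{1/3}\rfloor$, which satisfies $K=O(R^2)$ and $R^2\le n$. Lemma 4.1 gives $S_0=O^*(Kn^2+nR^3)$. Then (7.2) becomes
$$O^*\big(\sqrt n\,[Kn^2/R+nR^2]\big)=O^*(K^{2/3}n^{13/6}).$$

### 7.2 Case of many commodities

Suppose $K>n^{3/8}$. Set
$$\varphi:=\max\big\{1,\ \min\{n^{1/12},(n/K)^{1/3}\}\big\},\qquad R:=\lfloor\sqrt{n/\varphi}\rfloor.$$
Then $K\varphi^3=O(n)$, and in particular $K=O(R^2)$. We show that every term in the bracket of (7.2) is $O^*(n^2/\varphi)$. This is clear for $Kn$ and $nR^2$.

- *Start of a window.* Take $G_0$ sampled and also form it explicitly. Compute its dense inverse as well as its compressed inverse. Then $S_0=O^*(n^{19/8})$, and $S_0/R=O^*(n^{15/8}\sqrt\varphi)=O^*(n^2/\varphi)$ because $\varphi\le n^{1/12}$.
- *Spans $p\le\varphi$.* Take $G_j$ full. By (7.3), $M(p)/p=O^*(Kn\varphi^2+n^2/\varphi)=O^*(n^2/\varphi)$.
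- *Spans $p>\varphi$.* Take $G_j$ sampled. Multiply by its explicit rows and by the dense $W_0$. By (F2), $M(p)/p=O^*(n^2/p+n^{23/12})=O^*(n^2/\varphi)$.

The very first sample is needed before any weights are available. We obtain its probabilities by the continuation argument of [18]. For a large moderate $\ell$, the matrix $\ell I$ approximates $H+\ell I$ within a constant factor. Any such approximation is also one of $H+\ell I/2$, with a larger constant. Gaussian probes then estimate the numbers $B_i(H+\ell I/2)^{-1}B_i^\top$ within constant factors, where $B_i$ is row $i$ of $B$. These numbers sum to at most $n$, and sampling according to them restores the original constant.

After $O(L)$ halvings we have $\ell I\preceq H$, so the estimates are within constant factors of the scores. This costs $O^*(n^\omega)$ and is done once.

The total cost is therefore $O^*(n^{5/2}/\varphi)=O^*(n^{29/12}+K^{1/3}n^{13/6})$. In both cases it is $O^*(T(K,n))$.

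## 8 Primal recovery

*Proof of Theorem 2.1* Let $g$ again denote the cost in (2.1), and let $x^*$ be the optimal solution in (H3). Choose $\Omega$ first. Then choose $\mu_0$ large enough for Lemma 7.1, and so that $x^*$ and its slacks satisfy the bounds (2.2). The optimal value of (2.3) is at most $g^\top x^*$.

The final Newton pair is feasible and has duality gap at most $4n\mu_1=\varepsilon/2$. Hence
$$g^\top x^++\Omega\|x^-\|_1\le g^\top x^*+\varepsilon/2.$$
Because $g\ge0$, a moderate $\Omega$ makes $x^-$ so small that $x^+$ violates the constraints of (2.1) by at most $\varepsilon/2$. The computed point differs negligibly from the Newton pair, whose entries are moderate, so it is positive as well. □

To treat (1.1), we approximate the hyperbola by a short linear system. The construction adapts the reflections of [2, 17].

**Lemma 8.1** *Let $1<\varrho\le2$ and $r_l:=\varrho^{2^l-1}$, and let $h$ be the least integer with $r_h\ge\Gamma+1$. Consider nonnegative variables satisfying $a_0=z_0=1$ and*
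$$a_l=a_{l-1}-p_l,\qquad z_l=z_{l-1}+r_lp_l,\qquad z_l+p_l'=r_la_{l-1}\qquad(l=1,\dots,h).\tag{8.1}$$
*Every solution has $a_hz_h\ge1$. For each $a\in[1/(\Gamma+1),1]$, some solution has $a_h=a$ and $z_h\le\varrho/a$.*

*Proof* The first claim follows from the identity
$$a_lz_l=a_{l-1}z_{l-1}+p_lp_l'.\tag{8.2}$$
Suppose $(a_{l-1},z_{l-1})=(\varrho^{-i},\varrho^i)$ with $0\le i<2^{l-1}$. The choice $p_l=0$ keeps this point, and the choice $p_l'=0$ replaces $i$ by $2^l-1-i$. Both choices are feasible. So all points $(\varrho^{-i},\varrho^i)$ with $0\le i<2^h$ are attained at stage $h$. The second claim follows by convex combination of two consecutive points. □

*Proof of Theorem 1.1* Take $\varrho:=1+\varepsilon/(4(\Gamma+n))$. Then $h=O(L)$ and $r_h\le2(\Gamma+1)^2$. Attach a copy of (8.1) to each arc $j$. Minimize $\sum_jz_{h,j}$ subject to these systems, the flow equations, and
$$\sum_kx_j^k+c_ja_{h,j}\le c_j\qquad(j=1,\dots,n).$$
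We have $f(y)+n=\sum_j(1-y_j/c_j)^{-1}$, and each term is at most $\Gamma+1$ at the optimum of (1.1). By Lemma 8.1, the value of this linear program is at most $\varrho(\bar f+n)$.

The copies of (8.1) form one block, whose projection requires $n$ linear systems of order $O(L)$. The projection for a flow block requires a Laplacian system with matrix $ADA^\top$. The approximate Cholesky factorization of [19], followed by a fixed number $O(L)$ of Richardson iterations, provides the operator in (H2). Flows on a spanning tree and the choice $p_l=0$ solve the block equations, and all feasible points have norm $e^{O(L)}$. Theorem 2.1 therefore applies, with $\Gamma$ replaced by a moderate bound and with any moderate tolerance $\varepsilon'$.

Next we restore exact conservation for each commodity.

1. Cancel the flow around cycles, in $O(n\log n)$ operations [25].
2. In topological order, reduce the outflow of each node that sends more than it receives or supplies.
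3. In reverse order, reduce the inflow of each node, other than the source, that retains more than its demand.
4. Send the missing demand along a directed tree rooted at the source.

The first three operations increase neither an arc flow nor the $\ell_1$ norm of the conservation error. The last adds at most $m\varepsilon'$ to any arc.

In the approximate solution, (8.2) holds up to $\varepsilon'e^{O(L)}$, and $z_{h,j}\le e^{O(L)}$, with constants independent of $\varepsilon'$. The repaired total flow thus satisfies
$$1-y_j/c_j\ge\big(1-\varepsilon'e^{O(L)}\big)/z_{h,j}.$$
For a small enough moderate $\varepsilon'$, this gives $y<c$ and
$$f(y)+n\le\frac{\varrho(\bar f+n)+\varepsilon'}{1-\varepsilon'e^{O(L)}}\le\bar f+n+\varepsilon.\qquad\square$$

Theorem 2.1 also applies to problems with no network structure.

**Corollary 8.2** *Consider $\min\{g^\top x:Cx=c,\ x\ge0\}$, where $C$ has $n$ rows, no zero column, and at most $Kn$ nonzeros, with $1\le K\le n$. Suppose that the data are bounded by $\Gamma$ and that some optimal solution has $\|x\|_1\le\Gamma$. Then $O^*(T(K,n))$ exact real operations give, with probability at least $1-1/n$, a point $x\ge0$ with $\|Cx-c\|_\infty\le\varepsilon$ and cost at most $\varepsilon$ above the optimum. For $O(n)$ nonzeros, the count is $O^*(n^{13/6})$.*

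*Proof* Add a variable $x_0\ge0$ of cost zero and the constraint $x_0+\sum_ix_i=\Gamma$. Add $\Gamma$ to every cost, which makes the costs nonnegative. Write each equation as two inequalities. Group the columns into $O(K)$ blocks with $O(n)$ nonzeros each and no block equations. Apply Theorem 2.1 with tolerance $\varepsilon/(\Gamma+1)$. □

## 9 Scope of the result

Table 1 compares the exponents on sparse graphs. For a bounded number of sources, the exponent $13/6$ uses only $\omega\le5/2$.

**Table 1** Exponent of $n$ in the operation count when $n=O(m)$, with $\omega<2.373$

| Sources $K$ | $O(1)$ | $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ | $\Theta(n)$ |
|---|---|---|---|---|---|
| Bounds of Sect. 1.2 | 2.37 | 2.97 | 3 | 3 | 3 |
| Theorem 1.1 | 2.17 | 2.33 | 2.42 | 2.42 | 2.5 |

When every node is a source, the exponent is below $5/2$ as soon as the average degree grows like a power of $m$. It is $29/12$ once $n\ge m^{4/3}$.

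The result has two limits. First, it does not go below $5/2$ when $K$ is of order $n$, where the sweeps over the commodities already cost $n^{5/2}$.

Second, it counts exact operations. Lemma 4.1 forms high powers of the dual Hessian and inverts a Hankel matrix that may be very badly conditioned. We do not know whether the same exponents can be reached in bit operations, and we have made no numerical experiments.
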